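\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{An Elementary Proof of Asymptotic Normality for Regression with a
Covariate Subject to a Limit of Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-stage pseudo-likelihood estimator of Kong and Nan for a
generalized linear model in which one covariate is censored at a limit of
detection. Its consistency and asymptotic normality were originally derived
from semiparametric Z-estimation theory, the Donsker property of an
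infinite-dimensional class of scores, and an imported expansion of the
Kaplan--Meier estimator based on residuals. We give a proof that relies on none
of these. The Kaplan--Meier error and the increment of the score are each
written exactly in terms of a random linear map, and one elementary lemma
replaces both maps by their limits. The only limit theorem for processes that
we use is Donsker's theorem on the line. Our regularity conditions weaken the
original ones and remove a conflict between two of them.
\end{abstract}

\section{Introduction}

A laboratory assay cannot quantify concentrations below its limit of detection,
so exposure variables in epidemiology are often left-censored. When such a
variable is a covariate, discarding the censored subjects wastes information,
substituting a constant creates bias, and a parametric likelihood depends on a
tail that is never seen \citep{nie}. \citet{kn} proposed to recover that tail
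from an accelerated failure time model and to insert the Kaplan--Meier
estimator of its error distribution into the likelihood. Their main theorem
states that the resulting estimator is consistent and asymptotically normal. We
refer throughout to the arXiv version of their article and its supplement.

Their proof has three layers. The first is the Z-estimation theory of
\citet{nw}, a variant of that of \citet{clv}. The second verifies its
stochastic equicontinuity condition by showing, through bracketing numbers and
permanence theorems, that the scores form a Donsker class as the error
distribution varies. The third is an expansion of the residual Kaplan--Meier
estimator, quoted from \citet{ding}; related estimators are studied by
\citet{ly}, \citet{va} and \citet{dn15}. Recent work on censored covariates,
such as \citet{tlg}, treats other estimators, and we know of no other proof of
this theorem.

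In this article we replace the three layers by two exact identities and one
lemma on linear maps. The Kaplan--Meier expansion is proved along the way. The
ingredients have classical sources. The first identity is the Duhamel equation
of \citet{gill80}, integrated by parts so that it involves the self-consistency
function of \citet{efron}. See \citet{tc} for asymptotics based on
self-consistency, and \citet{sb} for its link with the product-limit estimator
of the censoring distribution. Estimated residuals are handled by monotonicity
and a grid, in the manner of \citet{bahadur}, \citet{koul} and \citet{bickel}.
The second identity linearizes the score before it is averaged, as
\citet{newey} does, but leaves no remainder. The lemma is the compactness
argument behind the functional delta method \citep{gill89}. Our contribution is
to combine these devices so that no entropy calculation is needed.

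\section{The semiparametric model}

Let $Y$ be the response, $X\in\mathbb{R}^p$ the fully observed covariates, and
$Z$ a covariate with detection limit $L$. Write $Z=h(T)$ for a known decreasing
function $h$, and put $C=h^{-1}(L)$. The data are $n$ independent copies of
$(Y,X,V,\Delta)$, where $V=\min(T,C)$ and $\Delta=1(T\le C)$. With
$D(t)=(1,X',h(t))'$, the density of $Y$ given $T=t$ and $X$ is
\begin{equation}\label{glm}
f_{\theta,\phi}(Y\mid t,X)=
\exp\left\{\frac{YD(t)'\theta-b(D(t)'\theta)}{a(\phi)}+\kappa(Y,\phi)\right\}.
\end{equation}
The transformed covariate follows the accelerated failure time model
$T=X'\alpha+\varsigma$, in which $\varsigma$ is independent of $X$ and has an
unspecified distribution function $\eta$.

True values carry the subscript $0$, and dots denote derivatives. We write
\[
S=1-\eta_0,\qquad f=\dot\eta_0,\qquad c=C-X'\alpha_0,\qquad
\epsilon=V-X'\alpha_0=\min(\varsigma,c).
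\]
Sample averages and expectations are denoted by $\Pn$ and $P$, and
$\Gn=n^{1/2}(\Pn-P)$. Probabilities are outer probabilities where necessary,
$K$ is a constant that may change from line to line, and $0/0=0$.

\section{The pseudo-likelihood estimator}

Let $\nu=(\phi,\alpha,\eta)$ and $\omega=(\theta,\nu)$, and fix a truncation
point $\tau<\infty$. The estimator of \citet{kn} is computed as follows.

\medskip
{\em Stage} 1. Obtain $\hat\phi_n$ from the complete cases, and $\hat\alpha_n$
by a rank or sieve likelihood method. Let $\hat\eta_n$ be the Kaplan--Meier
estimator computed from the residuals $\hat\epsilon_i=V_i-X_i'\hat\alpha_n$ and
the indicators $\Delta_i$. Put $\hat\nu_n=(\hat\phi_n,\hat\alpha_n,\hat\eta_n)$.

\medskip
{\em Stage} 2. Let $\tilde\psi(t)=\{Y-\dot b(D(t)'\theta)\}D(t)$ and
\begin{equation}\label{score}
\psi(\omega)=\Delta\tilde\psi(T)+(1-\Delta)
\frac{\int\tilde\psi(t+X'\alpha)f_{\theta,\phi}(Y\mid t+X'\alpha,X)\,d\eta(t)}
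{\int f_{\theta,\phi}(Y\mid t+X'\alpha,X)\,d\eta(t)},
\end{equation}
where both integrals are over $(C-X'\alpha,\tau]$. The estimator $\hat\theta_n$
is a root of $\Pn\psi(\theta,\hat\nu_n)$ in the parameter space $\Theta$.

\section{Asymptotic properties}

Define $\Psi_n(\omega)=\Pn\psi(\omega)$ and $\Psi(\omega)=P\psi(\omega)$. Let
$\dot\Psi_1,\dots,\dot\Psi_4$ be the derivatives of $\Psi$ at $\omega_0$ with
respect to $\theta,\phi,\alpha,\eta$. Let $m_\phi,m_\alpha,m_\eta$ be the
influence functions of the Stage 1 estimators; the last is derived in
Lemma~\ref{km}. Set
\begin{equation}\label{AB}
A=-\dot\Psi_1,\qquad
\chi=\psi(\omega_0)+\dot\Psi_2m_\phi+\dot\Psi_3m_\alpha+\dot\Psi_4m_\eta,\qquad
B=P(\chi\chi').
\end{equation}

\begin{theorem}\label{main}
(Consistency and asymptotic normality.) Assume the conditions in the Appendix,
and let $\hat\theta_n\in\Theta$ satisfy
$\Psi_n(\hat\theta_n,\hat\nu_n)=o_p(n^{-1/2})$. Then (i)
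$\hat\theta_n\to\theta_0$ in outer probability, and (ii)
$n^{1/2}(\hat\theta_n-\theta_0)=A^{-1}\Gn\chi+o_p(1)$, which converges weakly
to $N(0,A^{-1}BA^{-1})$.
\end{theorem}

The proof, given in the Supplementary Material below, rests on the identities
\[
\eta_0-\hat\eta_n=\Gamma_{w_n}Q_n,\qquad
\psi(\omega)-\psi(\omega_0)=\ell_\omega(\omega-\omega_0).
\]
Here $Q_n$ is a centred average of monotone functions, while $\Gamma_{w_n}$ and
$\ell_\omega$ are explicit linear maps that are bounded in the supremum norm.
By Lemma~\ref{linear}, it suffices to find the limit of each random map at a
fixed continuous function. That takes only the law of large numbers.

\section{Discussion}

The score depends on $\eta$ only through a ratio of two linear functionals.
This is why we never need a central limit theorem that is uniform in $\eta$, or
a lower bound on the estimated denominator in (\ref{score}). Of the regression
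model we use only that $\log f_{\theta,\phi}-\kappa$ and $\tilde\psi$ are affine
in $Y$ with smooth coefficients, so smooth noncanonical links are covered too.

Like the original, the theorem concerns a finite $\tau$ and takes the behaviour
of $\hat\phi_n$ and $\hat\alpha_n$ as an input. For the Gehan estimator, the
case for which \citet{kn} display the variance, we verify that input in
Lemma~\ref{gehan}. We do not address unbounded covariates or the validity of
the bootstrap.

\section*{Appendix: regularity conditions}

\begin{condition}\label{c1}
The set $\Theta$ is compact, $\theta_0$ is the only root of $\Psi(\cdot,\nu_0)$
in $\Theta$, and $A$ is nonsingular.
\end{condition}

\begin{condition}\label{c2}
The vector $(X,Z)$ is bounded, $h$ is continuously differentiable on
$[C,\infty)$, $b$ is twice continuously differentiable, and $a$ is positive and
continuously differentiable near $\phi_0$.
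\end{condition}

\begin{condition}\label{c3}
The density $f$ is Lipschitz.
\end{condition}

\begin{condition}\label{c4}
The probability $\xi=\pr(c\ge\tau)$ is positive.
\end{condition}

\begin{condition}\label{c5}
With $\pi=\pr(c<\varsigma\le\tau\mid X)$, we have
$P\{(1-\Delta)e^{r|Y|}/\pi\}<\infty$ for every $r>0$. In particular, $c<\tau$
almost surely on $\{\Delta=0\}$.
\end{condition}

\begin{condition}\label{c6}
There are square integrable $m_\phi$ and $m_\alpha$ with mean zero such that
$n^{1/2}(\hat\phi_n-\phi_0)=\Gn m_\phi+o_p(1)$ and
$n^{1/2}(\hat\alpha_n-\alpha_0)=\Gn m_\alpha+o_p(1)$.
\end{condition}

{\sc Remark}: These conditions ask no more than \citet{kn} do. Denote their
conditions by K1--K9. Conditions \ref{c1}--\ref{c3} follow from K1--K3, K5, K7
and their standing boundedness and compactness assumptions, together with the
invertibility of $A$ that their statement presupposes.

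Condition \ref{c6} is the input that their proof takes from complete case
theory and from \citet{nky} or \citet{dn11}. In logistic and Poisson regression
$m_\phi=0$. For the residual variance in linear regression,
$m_\phi=\Delta[\{Y-D(T)'\theta_0\}^2-\phi_0]/P\Delta$.

Conditions \ref{c4} and \ref{c5} replace K4 and K9, which conflict as printed.
Indeed, K4 requires $\pr(V-X'\alpha\ge\tau\mid X=x)$ to be bounded away from
zero for all $x$. Since $V\le C$, this makes the range of integration in
(\ref{score}) empty, whereas K9 requires the denominator to be at least
$\delta_1>0$. The original proof needs K4 only after averaging over $X$, and K9
only for censored subjects. Our conditions follow from these weaker readings,
as we now check.

Condition \ref{c4} holds because $c\ge\epsilon$. By K9, a censored subject has
$f_{\theta_0,\phi_0}(Y\mid t,X)\ge\delta_1$ for some $t$ in a fixed bounded
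interval. Since K8 bounds
$f_{\theta,\phi}(y\mid t,x)|y-\dot b(D(t)'\theta)|$ there, $Y$ is bounded on
$\{\Delta=0\}$. The densities (\ref{glm}) are positive, so the inequality in K9
holds for almost every value $y$ of $Y$. Integrating it over $y$ shows that
$\pi$ is bounded away from zero on $\{\Delta=0\}$. This gives
Condition~\ref{c5}.

Even the averaged form of K4 requires $S(\tau)>0$. In that case truncation can
move the root of $\Psi(\cdot,\nu_0)$ away from the true coefficient; K1 and
Condition \ref{c1} assume that it does not. We therefore also allow
$S(\tau)=0$, where nothing is truncated and the conditions are easy to meet.
Then $\pi=\pr(\Delta=0\mid X)$, so Condition \ref{c5} is automatic for linear,
logistic and Poisson regression. Also $\psi(\omega_0)/a(\phi_0)$ is then a
likelihood score, so $\Psi(\omega_0)=0$ and
\[
A=P\{\Delta\ddot b(D(T)'\theta_0)D(T)D(T)'\}
+P\{(1-\Delta)\psi(\omega_0)\psi(\omega_0)'\}/a(\phi_0).
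\]
Hence Condition \ref{c1} holds on a small ball around $\theta_0$ whenever the
complete case information is nonsingular.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{A general lemma on linear maps}

Let $\cE_0$ be a subspace of a normed space $\cE$. Call random elements $v_n$
of $\cE$ {\em tight in} $\cE_0$ if for every $\delta>0$ there is a finite set
$F\subset\cE_0$ with $\limsup_n\pr\{\mathrm{dist}(v_n,F)>\delta\}\le\delta$.
Such a sequence is $O_p(1)$, and every $O_p(1)$ sequence in a
finite-dimensional subspace of $\cE_0$ is tight. Tightness is preserved by
sums, by $o_p(1)$ perturbations, and by bounded linear maps that send $\cE_0$
into itself.

\begin{lemma}\label{linear}
(Replacing a random map by its limit.) Let $\cL_n$ be random linear maps from
$\cE$ to a normed space with $\|\cL_n\|=O_p(1)$, and let $\cL$ be a bounded
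linear map. Suppose that $\cL_nv\to\cL v$ in probability for each $v\in\cE_0$.
If $v_n$ is tight in $\cE_0$, then $\cL_nv_n=\cL v_n+o_p(1)$.
\end{lemma}

\begin{proof}
For any finite $F\subset\cE_0$,
\[
\|(\cL_n-\cL)v_n\|\le\max_{v\in F}\|(\cL_n-\cL)v\|
+\|\cL_n-\cL\|\,\mathrm{dist}(v_n,F).
\]
The first term is $o_p(1)$. The choice of $F$ makes the second arbitrarily
small, with probability arbitrarily close to one for large $n$.
\end{proof}

\section{Technical lemmas}

Conditions \ref{c2}--\ref{c6} are in force in this section. Regard
$I=[-\infty,\tau]$ as a compact interval. Let $\cB$ be the space of bounded
Borel functions on $I$ with the supremum norm. Let $\cC$ be the subspace of
continuous functions that vanish wherever $S$ does; if $S(\tau)>0$, these are
all the continuous functions. By Condition \ref{c3}, $f$ is bounded and belongs
to $\cC$. For $v\in\cB$ and $t\in I$, put
\[
v^*(s,t)=\begin{cases}v(s)S(t)/S(s),&s\le t,\\ v(t),&s>t.\end{cases}
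\]
Then $|v^*|\le\|v\|$. If $v\in\cC$, then
$v^*(s,t)=v(s\wedge t)S(t)/S(s\wedge t)$ is uniformly continuous, because the
ratio lies in $[0,1]$ and can be discontinuous only where $v(s\wedge t)=0$.

Efron's function for the shifted residual $\epsilon-d$ is
\[
q(t,d)=1(\epsilon-d>t)+(1-\Delta)1(\epsilon-d\le t)\frac{S(t)}{S(\epsilon-d)}.
\]
It takes values in $[0,1]$ and is nonincreasing in both $t$ and $d$. Define
\[
Q_n(t)=\Pn q\{t,X'(\hat\alpha_n-\alpha_0)\}-S(t),\qquad
\mu(t)=P\{f^*(c,t)X\}.
\]
The components of $\mu$ belong to $\cC$.

\begin{lemma}\label{resid}
(Estimated residuals.) The sequence $n^{1/2}Q_n$ is tight in $\cC$, and
$n^{1/2}Q_n=\Gn\{q(\cdot,0)-\mu'm_\alpha\}+o_p(1)$ in $\cB$.
\end{lemma}

\begin{proof}
The classical empirical process $\Gn1(\varsigma>\cdot)$ converges weakly to a
process with continuous paths \citep{donsker}, and its norm exceeds $x$ with
probability at most $Ke^{-2x^2}$ \citep{dkw}. Hence its expected norm is
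bounded, and its expected modulus of continuity at scale $\delta$ tends to zero
as $n\to\infty$ and then $\delta\to0$. Since
$q(t,0)=\pr(\varsigma>t\mid X,V,\Delta)$, the process $U_n=\Gn q(\cdot,0)$ is a
conditional expectation of the classical one. By Jensen's inequality it has the
same two properties. It also vanishes where $S$ does, so interpolation on a
fine grid shows that $U_n$ is tight in $\cC$. It remains to prove the
expansion.

Given $X$, the mean of $q(t,d)$ is $S(t+d)$ if $t<c-d$, and $S(c)S(t)/S(c-d)$
otherwise. With $v_d=S(\cdot+d)-S=-d\,f+O(d^2)$, this says that
\begin{equation}\label{mean}
E\{q(t,d)\mid X\}-S(t)=v_d^*(c-d,t)=-d\,f^*(c,t)+o(|d|),
\end{equation}
uniformly in $t$ and $X$. Fix $u\in\mathbb{R}^p$ and $r\in\mathbb{R}$, take
$d=n^{-1/2}(X'u+r)$, and put $U_n(t;u,r)=n^{1/2}\{\Pn q(t,d)-S(t)\}$. We claim
that
\begin{equation}\label{shift}
\sup_{t\in I}\big|U_n(t;u,r)-U_n(t)+P\{f^*(c,t)(X'u+r)\}\big|=o_p(1).
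\end{equation}

By (\ref{mean}), the expression inside the bars is $\Gn\tilde q_t+o(1)$, where
$\tilde q_t=q(t,d)-q(t,0)$. This difference is bounded by one and has constant
sign given $X$, so (\ref{mean}) also gives $P|\tilde q_t|\le Kn^{-1/2}$.
Therefore
\[
E(\Gn\tilde q_t)^4\le3(P\tilde q_t^2)^2+16n^{-1}P\tilde q_t^4\le K/n.
\]
Choose a grid of $O(n^{3/4})$ points in $I$, with mesh tending to zero, such
that $S$ drops by at most $n^{-3/4}$ on each cell. By Markov's inequality and a
union bound, (\ref{shift}) holds over the grid. Within a cell $[t_1,t_2]$,
monotonicity in $t$ gives
\[
U_n(t_2;u,r)-n^{-1/4}\le U_n(t;u,r)\le U_n(t_1;u,r)+n^{-1/4},
\]
and the other two terms in (\ref{shift}) oscillate by $o_p(1)$, uniformly over
cells. This proves (\ref{shift}).

If $|u-u_1|\le\delta$ and $|X|\le K$, monotonicity in $d$ places $U_n(t;u,0)$
between $U_n(t;u_1,K\delta)$ and $U_n(t;u_1,-K\delta)$. Let $u_1$ run through a
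finite $\delta$-net, and then let $\delta\to0$. It follows that (\ref{shift})
with $r=0$ holds uniformly over bounded sets of $u$. We may therefore
substitute $u=n^{1/2}(\hat\alpha_n-\alpha_0)$ and apply Condition \ref{c6}.
\end{proof}

For a nondecreasing right-continuous function $w$ on $I$ with $w(-\infty)=1$,
define a linear map on $\cB$ by
\[
\Gamma_wv(t)=w(t)v(t)-\int_{s\le t}v^*(s,t)\,dw(s)
=v(t)+\int_I\{v(t)-v^*(s,t)\}\,dw(s).
\]
The first form shows that $\|\Gamma_w\|\le2w(\tau)$, and the second that
$\Gamma_w$ sends $\cC$ into itself. From now on $G(s)=\pr(c>s)$ and
$w=1/\max(G,\xi)$, so that $w=1/G$ below $\tau$.

\begin{lemma}\label{km}
(The Kaplan--Meier estimator.) The sequence $n^{1/2}(\hat\eta_n-\eta_0)$ is
tight in $\cC$ and equals $\Gn m_\eta+o_p(1)$ in $\cB$, where
$m_\eta=\Gamma_w\{S-q(\cdot,0)+\mu'm_\alpha\}$.
\end{lemma}

\begin{proof}
Let $R(t)=\Pn1(\hat\epsilon>t)$ and
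$N(t)=\Pn\{(1-\Delta)1(\hat\epsilon\le t)\}$, and put
\[
w_n(t)=\prod_{s\le t}\{1+dN(s)/R(s)\}.
\]
The Kaplan--Meier factor at $s$ is $\{R(s)+dN(s)\}/R(s-)$, so
$1-\hat\eta_n=w_nR$ wherever $w_n$ is finite. Since
$\max_i|\hat\epsilon_i-\epsilon_i|=o_p(1)$, the law of large numbers gives
$R(s)\to S(s)G(s)$ in probability unless $s$ is an atom of $c$.

If $S(\tau)>0$, Condition \ref{c5} rules out an atom of $c$ at $\tau$. Then
$R(\tau)\to S(\tau)\xi>0$, and $w_n(\tau)\le1/R(\tau)=O_p(1)$. In the
additional case $S(\tau)=0$, the bound $w_n(\tau)=O_p(1)$ is Lemma~\ref{edge}.
We may thus work on the event that $w_n(\tau)$ is finite.

Where $S>0$ we have $Q_n/S=R/S+\int_{-\infty}^{\cdot}dN/S-1$. Because
$R\,dw_n=w_{n-}\,dN$, with $w_{n-}$ the left limit, two uses of the product
rule give
\[
d(w_nR/S)=w_{n-}\,d(Q_n/S)=d(w_nQ_n/S)-(Q_n/S)\,dw_n.
\]
At $-\infty$ we have $w_nR/S=1$ and $Q_n=0$. Integrating up to $t$ and
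multiplying by $S(t)$ yields
\begin{equation}\label{duhamel}
\eta_0-\hat\eta_n=\Gamma_{w_n}Q_n.
\end{equation}
Where $S=0$ both sides equal $w_nR$, so (\ref{duhamel}) holds on all of $I$.

By (\ref{duhamel}) and Lemma~\ref{resid}, $\|\hat\eta_n-\eta_0\|=o_p(1)$. Hence
$w_n(s)=\{1-\hat\eta_n(s)\}/R(s)\to w(s)$ in probability for all but countably
many $s<\sigma$, where $\sigma=\sup\{t\le\tau:S(t)>0\}$. For $v\in\cC$, the
kernel $v(t)-v^*(s,t)$ is uniformly continuous and vanishes for $s\ge\sigma$.
It is therefore a uniform limit of finite sums $\sum_ja_j(t)1(s\le s_j)$, with
bounded $a_j$ and with $w_n(s_j)\to w(s_j)$. Since $w_n(\tau)=O_p(1)$, we obtain
$\|\Gamma_{w_n}v-\Gamma_wv\|=o_p(1)$. Lemma~\ref{linear} now gives
$n^{1/2}(\hat\eta_n-\eta_0)=-\Gamma_w(n^{1/2}Q_n)+o_p(1)$, and
Lemma~\ref{resid} completes the proof.
\end{proof}

We turn to the score. Write $\omega=(\zeta,\eta)$ with
$\zeta=(\theta,\phi,\alpha)$, and use the norm $\|(z,v)\|=|z|+\|v\|$. Here
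$\theta$ ranges over the convex hull of the compact set $\Theta$,
$(\phi,\alpha)$ over a small closed ball around the true value, and $\eta$ over
all distribution functions restricted to $I$. The ratio in (\ref{score}) is an
average of values of $\tilde\psi$, or is zero. Thus
\begin{equation}\label{envelope}
|\psi(\omega)|\le K(1+|Y|),
\end{equation}
and $PY^2<\infty$ by (\ref{glm}) and Condition \ref{c2}.

\begin{lemma}\label{factor}
(Exact linearization of the score.) There are linear maps $\ell_\omega$ and an
integrable variable $H$, all depending on one observation, such that:

(i) $\psi(\omega)-\psi(\omega_0)=\ell_\omega(\omega-\omega_0)$ and
$\|\ell_\omega\|\le H$;

(ii) $|\psi(\omega)-\psi(\omega_1)|\le H\|\omega-\omega_1\|$ for every
$\omega_1=(\theta_1,\nu_0)$ with $\theta_1\in\Theta$;

(iii) if $\hat\omega_n\to\omega_0$ in probability, then
$\Pn\ell_{\hat\omega_n}x\to P\ell_{\omega_0}x$ in probability for each
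$x=(z,v)$ with $v\in\cC$.
\end{lemma}

\begin{proof}
If $\Delta=1$, average the matrix $\partial\tilde\psi(T)/\partial\theta$ over
the segment from $\theta_0$ to $\theta$, and let $\ell_\omega$ apply this
average to the $\theta$-component. This map is bounded and continuous in
$\theta$.

Suppose that $\Delta=0$. The factor $e^{\kappa(Y,\phi)}$ cancels in
(\ref{score}), so put
\[
k(t)=\exp\left\{\frac{YD(t)'\theta-b(D(t)'\theta)}{a(\phi)}\right\},\qquad
g(t)=\big(k(t),\,k(t)\tilde\psi(t)\big).
\]
Only $t$ in a fixed compact subinterval of $[C,\infty)$ occurs below. There
$1/k$, $g$ and the first derivatives of $g$ in $(t,\theta,\phi)$ are bounded by
$Ke^{K|Y|}$. For $v\in\cB$, define $J=(J_0,J_1)$ by
\[
J(\zeta,v)=g(\tau+X'\alpha)v(\tau)-g(C)v(C-X'\alpha)
-\int_{C-X'\alpha}^{\tau}\dot g(t+X'\alpha)v(t)\,dt
\]
if $C-X'\alpha<\tau$, and by $J=0$ otherwise. Then $J$ is linear in $v$ with
norm at most $Ke^{K|Y|}$, and it is continuous in $\zeta$ when $v$ is
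continuous. Integration by parts gives
$J(\omega)=\int_{(C-X'\alpha,\tau]}g(t+X'\alpha)\,d\eta(t)$. Consequently
$J_1(\omega)=\psi(\omega)J_0(\omega)$, even when $J_0(\omega)=0$, and
$J_0(\omega_0)\ge\pi e^{-K|Y|}/K>0$.

Since $f$ is bounded and continuous, $J(\zeta,\eta_0)$ is continuously
differentiable in $\zeta$ off the hyperplane $C-X'\alpha=\tau$, with derivative
bounded by $Ke^{K|Y|}$. That hyperplane does not contain $\zeta_0$, by
Condition \ref{c5}. Let $M(\zeta)$ be the average of the derivative over the
segment from $\zeta_0$ to $\zeta$. Then $M$ is continuous at $\zeta_0$, and
\begin{equation}\label{increment}
J(\omega)-J(\omega_0)=M(\zeta)(\zeta-\zeta_0)+J(\zeta,\eta-\eta_0).
\end{equation}
The linear map $\Pi_\omega(y_0,y_1)=\{y_1-\psi(\omega)y_0\}/J_0(\omega_0)$ sends
$J(\omega)$ to zero and $J(\omega_0)$ to $\psi(\omega_0)-\psi(\omega)$.
Applying it to (\ref{increment}) proves the identity in (i), with
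\[
\ell_\omega(z,v)=\Pi_\omega\{M(\zeta)z+J(\zeta,v)\}.
\]
By (\ref{envelope}) and the bounds above, we may take
$H=K\{1+|Y|+(1-\Delta)e^{K|Y|}/\pi\}$, which is integrable by Condition
\ref{c5}. The same construction and bounds apply with $\theta_1$ in place of
$\theta_0$, which gives (ii).

For (iii), note that $\ell_\omega x$ depends on $\omega$ only through the
Euclidean vector $(\zeta,\psi(\omega))$, and is continuous at the true value of
that vector. By (i), the vector is within $(1+H)\|\omega-\omega_0\|$ of its
true value. Hence there are measurable $H_\delta\le2H\|x\|$, tending to zero
with $\delta$, such that $|\ell_\omega x-\ell_{\omega_0}x|\le H_\delta$ whenever
$\|\omega-\omega_0\|\le\delta$. The law of large numbers gives
$|\Pn\ell_{\hat\omega_n}x-P\ell_{\omega_0}x|\le PH_\delta+o_p(1)$, and
$PH_\delta\to0$ by dominated convergence.
\end{proof}

Taking expectations in (i), varying one argument at a time and using dominated
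convergence, we see that the four blocks of $P\ell_{\omega_0}$ are the
derivatives $\dot\Psi_1,\dots,\dot\Psi_4$.

\section{Proof of Theorem \ref{main}}

\subsection{Proof of consistency}

\begin{proof}
By Condition \ref{c6} and Lemma~\ref{km}, $\|\hat\nu_n-\nu_0\|=o_p(1)$. Apply
the law of large numbers at the points $\theta_1$ of a finite $\delta$-net of
$\Theta$. Lemma~\ref{factor}(ii) then gives
\[
\sup_{\theta\in\Theta}|\Psi_n(\theta,\hat\nu_n)-\Psi(\theta,\nu_0)|
\le2\delta PH+o_p(1).
\]
As $\delta$ is arbitrary, $\Psi(\hat\theta_n,\nu_0)=o_p(1)$. The function
$\Psi(\cdot,\nu_0)$ is continuous on the compact set $\Theta$ and vanishes only
at $\theta_0$. Hence $\hat\theta_n\to\theta_0$ in outer probability.
\end{proof}

\subsection{Proof of asymptotic normality}

\begin{proof}
Put $\hat\omega_n=(\hat\theta_n,\hat\nu_n)$ and $\cL_n=\Pn\ell_{\hat\omega_n}$,
and let $-A_n$ be the $\theta$-block of $\cL_n$. Averaging
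Lemma~\ref{factor}(i) and using $\Psi(\omega_0)=0$, we obtain
\[
o_p(1)=n^{1/2}\Psi_n(\hat\omega_n)
=\Gn\psi(\omega_0)-A_nn^{1/2}(\hat\theta_n-\theta_0)
+\cL_n\big(0,n^{1/2}(\hat\nu_n-\nu_0)\big).
\]
We have $\|\cL_n\|\le\Pn H=O_p(1)$, and Lemma~\ref{factor}(iii) gives the limit
of $\cL_n$ at each $(z,v)$ with $v\in\cC$. In particular, $A_n\to A$ in
probability. The argument of $\cL_n$ in the last term is tight in the space of
such pairs, by Condition \ref{c6} and Lemma~\ref{km}. By Lemma~\ref{linear},
that term equals
\[
\Gn(\dot\Psi_2m_\phi+\dot\Psi_3m_\alpha+\dot\Psi_4m_\eta)+o_p(1).
\]
Therefore $A_nn^{1/2}(\hat\theta_n-\theta_0)=\Gn\chi+o_p(1)$.

The vector $\chi$ is square integrable, by (\ref{envelope}) and the bound
$\|m_\eta\|\le K(1+|m_\alpha|)$, and it has mean zero by Fubini's theorem. The
matrix $A$ is nonsingular, and it is symmetric because $\psi$ is a gradient in
$\theta$. The central limit theorem and Slutsky's lemma finish the proof.
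\end{proof}

{\sc Remark}: To compare (\ref{AB}) with \citet{kn}, let $\lambda=f/S$ and
$y(s)=\pr(\epsilon\ge s)$. Where $S(t)>0$, integration by parts in $\Gamma_w$
gives
\[
\frac{m_\eta(t)}{S(t)}=\frac{\Delta1(\epsilon\le t)}{y(\epsilon)}
-\int_{-\infty}^{t\wedge\epsilon}\frac{\lambda(s)}{y(s)}\,ds
+m_\alpha'\int_{-\infty}^tE(X\mid c\ge s)\,d\lambda(s).
\]
This is the influence function that they quote from \citet{ding}, so $A$ and
the four terms of $\chi$ are the quantities defined in their supplement. The
supplement also expands them in closed form, with some slips; for example, the
first term of $\dot\Psi_1$ has opposite signs there and in their Appendix. We
read $A$ and $B$ according to the definitions.

\section{Two complements}

The original proof has no counterpart to this section. Lemma~\ref{edge} is
needed only in the case $S(\tau)=0$, which K4 excludes. Lemma~\ref{gehan}
verifies Condition \ref{c6} for the Gehan estimator. We include it because
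available statements, such as Proposition 3.1 in the arXiv version of
\citet{dn15}, assume that the censoring variable has a density, whereas $C$ is
constant here.

\begin{lemma}\label{edge}
(No truncation.) Suppose that Conditions \ref{c2}--\ref{c4} and \ref{c6} hold
and that $S(\tau)=0$. Then $w_n(\tau)=O_p(1)$.
\end{lemma}

\begin{proof}
Fix $r>0$ and let $\delta=rn^{-1/2}$. It suffices to bound $w_n(\tau)$ on the
event $\max_i|\hat\epsilon_i-\epsilon_i|\le\delta/2$, whose probability is near
one when $r$ is large. On this event
\[
w_n(\tau)\le\prod_{i:\Delta_i=0}(1+1/n_i),\qquad
n_i=\#\{j:\epsilon_j>\epsilon_i+\delta\}.
\]
Given $X_i$ and $\Delta_i=0$, the count $n_i$ is binomial with $n-1$ trials and
success probability $p_i\ge\xi S(c_i+\delta)$. The conditional mean of
$1/(1+n_i)$ is therefore at most $\min\{1,1/(np_i)\}$. By Condition \ref{c3},
second differences of $S$ are $O(\delta^2)$, so
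$S(c_i)\le2S(c_i+\delta)+K\delta^2$. Hence
\[
nS(c_i)\,E\{(1+n_i)^{-1}\mid X_i,\Delta_i=0\}\le2/\xi+Kr^2,
\]
and $\sum_i(1-\Delta_i)/(1+n_i)$ has bounded mean.

The expected number of censored subjects with $n_i=0$ is
$E\{nS(c_1)(1-p_1)^{n-1}\}$. The integrand obeys the last bound and tends to
zero pointwise, so this number tends to zero. When there are no such subjects,
the product is at most $\exp\{2\sum_i(1-\Delta_i)/(1+n_i)\}=O_p(1)$.
\end{proof}

The Gehan estimator minimizes the convex function $\sum_{i\ne j}\rho_{ij}(\alpha)$,
where $\rho_{ij}(\alpha)=\Delta_i\max\{V_j-V_i-(X_j-X_i)'\alpha,0\}$
\citep{jin}.

\begin{lemma}\label{gehan}
(The Gehan estimator.) Suppose that Conditions \ref{c2} and \ref{c3} hold and
that $\mathrm{var}(X\mid\Delta=1)$ is nonsingular. Then the Gehan estimator has
the expansion required of $\hat\alpha_n$ in Condition \ref{c6}.
\end{lemma}

\begin{proof}
Let $d_i=X_i'(\alpha-\alpha_0)$ and $m=\min(c_1-d_1,c_2-d_2)$. Conditioning on
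$(X_1,X_2)$ and symmetrizing gives
\[
E\dot\rho_{12}(\alpha)=\tfrac12E\Big[(X_1-X_2)\int_{-\infty}^m
\{f(t+d_1)S(t+d_2)-f(t+d_2)S(t+d_1)\}\,dt\Big].
\]
The integral vanishes when $d_1=d_2$. For fixed $m$, its derivative in $d_1$ is
the bounded continuous function
$f(m+d_1)S(m+d_2)+2\int_{-\infty}^mf(t+d_1)f(t+d_2)\,dt$. Thus
$E\dot\rho_{12}(\alpha)=\Sigma(\alpha-\alpha_0)+o(|\alpha-\alpha_0|)$, where
\[
\Sigma=\tfrac12E\Big[(X_1-X_2)(X_1-X_2)'
\Big\{(fS)(c_1\wedge c_2)+2\int_{-\infty}^{c_1\wedge c_2}f^2\Big\}\Big].
\]
The factor in braces is positive exactly when both subjects can be uncensored.
Our variance assumption is therefore equivalent to the invertibility of
$\Sigma$, which the formula of \citet{kn} for $B$ also requires.

Put $W_n=n^{-1/2}(n-1)^{-1}\sum_{i\ne j}\dot\rho_{ij}(\alpha_0)$. A U-statistic
with a bounded kernel differs from its projection by $o_p(n^{-1/2})$
\citep{hoeffding}. Hence $W_n=-\Sigma\,\Gn m_\alpha+o_p(1)$, where
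$m_\alpha=-\Sigma^{-1}E\{\dot\rho_{12}(\alpha_0)+\dot\rho_{21}(\alpha_0)\mid
X_1,V_1,\Delta_1\}$. For fixed $u$, consider
\[
(n-1)^{-1}\sum_{i\ne j}\{\rho_{ij}(\alpha_0+n^{-1/2}u)-\rho_{ij}(\alpha_0)
-n^{-1/2}u'\dot\rho_{ij}(\alpha_0)\}.
\]
Its mean tends to $u'\Sigma u/2$. Each summand is $O(n^{-1/2})$ and is nonzero
with probability $O(n^{-1/2})$, and only $O(n^3)$ pairs of summands are
dependent, so its variance is $O(n^{-1/2})$. The rescaled criterion thus equals
$u'W_n+u'\Sigma u/2+o_p(1)$ for each $u$. For convex functions of this form,
with $W_n=O_p(1)$ and $\Sigma$ positive definite, the minimizer is
$-\Sigma^{-1}W_n+o_p(1)$ \citep[Basic Corollary]{hp}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bahadur(1966)]{bahadur}
Bahadur, R. R. (1966). A note on quantiles in large samples. {\em Ann. Math.
Statist.} 37, 577--580.

\bibitem[Bickel(1975)]{bickel}
Bickel, P. J. (1975). One-step Huber estimates in the linear model. {\em J.
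Amer. Statist. Assoc.} 70, 428--434.

\bibitem[Chen et al.(2003)]{clv}
Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric
models when the criterion function is not smooth. {\em Econometrica} 71,
1591--1608.

\bibitem[Ding(2010)]{ding}
Ding, Y. (2010). Ph.D. thesis, University of Michigan.

\bibitem[Ding and Nan(2011)]{dn11}
Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in
semiparametric models, with application to the efficient estimation in a linear
model for censored data. {\em Ann. Statist.} 39, 3032--3061.

\bibitem[Ding and Nan(2015)]{dn15}
Ding, Y. and Nan, B. (2015). Estimating mean survival time: when is it
possible? {\em Scand. J. Statist.} 42, 397--413. arXiv:1307.8369.

\bibitem[Donsker(1952)]{donsker}
Donsker, M. D. (1952). Justification and extension of Doob's heuristic approach
to the Kolmogorov--Smirnov theorems. {\em Ann. Math. Statist.} 23, 277--281.

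\bibitem[Dvoretzky et al.(1956)]{dkw}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax
character of the sample distribution function and of the classical multinomial
estimator. {\em Ann. Math. Statist.} 27, 642--669.

\bibitem[Efron(1967)]{efron}
Efron, B. (1967). The two sample problem with censored data. {\em Proc. Fifth
Berkeley Symp. Math. Statist. Probab.} 4, 831--853.

\bibitem[Gill(1980)]{gill80}
Gill, R. D. (1980). {\em Censoring and Stochastic Integrals}. Mathematisch
Centrum, Amsterdam.

\bibitem[Gill(1989)]{gill89}
Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and
the von Mises method (Part 1). {\em Scand. J. Statist.} 16, 97--128.

\bibitem[Hjort and Pollard(1993)]{hp}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Research report; arXiv:1107.3806.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal
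distribution. {\em Ann. Math. Statist.} 19, 293--325.

\bibitem[Jin et al.(2003)]{jin}
Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for
the accelerated failure time model. {\em Biometrika} 90, 341--353.

\bibitem[Kong and Nan(2014)]{kn}
Kong, S. and Nan, B. (2014). Semiparametric approach for regression with
covariate subject to limit of detection. arXiv:1412.2150. Journal version:
{\em Biometrika} 103 (2016), 161--174.

\bibitem[Koul(1969)]{koul}
Koul, H. L. (1969). Asymptotic behavior of Wilcoxon type confidence regions in
multiple linear regression. {\em Ann. Math. Statist.} 40, 1950--1979.

\bibitem[Lai and Ying(1991)]{ly}
Lai, T. L. and Ying, Z. (1991). Large sample theory of a modified
Buckley--James estimator for regression analysis with censored data. {\em Ann.
Statist.} 19, 1370--1402.

\bibitem[Nan et al.(2009)]{nky}
Nan, B., Kalbfleisch, J. D. and Yu, M. (2009). Asymptotic theory for the
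semiparametric accelerated failure time model with missing data. {\em Ann.
Statist.} 37, 2351--2376.

\bibitem[Nan and Wellner(2013)]{nw}
Nan, B. and Wellner, J. A. (2013). A general semiparametric Z-estimation
approach for case-cohort studies. {\em Statist. Sinica} 23, 1155--1180.

\bibitem[Newey(1994)]{newey}
Newey, W. K. (1994). The asymptotic variance of semiparametric estimators.
{\em Econometrica} 62, 1349--1382.

\bibitem[Nie et al.(2010)]{nie}
Nie, L., Chu, H., Liu, C., Cole, S. R., Vexler, A. and Schisterman, E. F.
(2010). Linear regression with an independent variable subject to a detection
limit. {\em Epidemiology} 21, S17--S24.

\bibitem[Strawderman and Baer(2023)]{sb}
Strawderman, R. L. and Baer, B. R. (2023). On the role of Volterra integral
equations in self-consistent, product-limit, inverse probability of censoring
weighted, and redistribution-to-the-right estimators for the survival function.
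arXiv:2301.09020.

\bibitem[Toloba et al.(2026)]{tlg}
Toloba, A., Langohr, K. and G\'omez Melis, G. (2026). Semiparametric estimation
of GLMs with interval-censored covariates via an augmented Turnbull estimator.
arXiv:2601.08996.

\bibitem[Tsai and Crowley(1985)]{tc}
Tsai, W.-Y. and Crowley, J. (1985). A large sample study of generalized maximum
likelihood estimators from incomplete data via self-consistency. {\em Ann.
Statist.} 13, 1317--1334.

\bibitem[Van Keilegom and Akritas(1999)]{va}
Van Keilegom, I. and Akritas, M. G. (1999). Transfer of tail information in
censored regression models. {\em Ann. Statist.} 27, 1745--1784.

\end{thebibliography}

\end{document}
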